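\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,algpseudocode,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\begin{document}
\title[Subgradient Algorithms with Unequal Learning Rates]{Incremental and Parallel Subgradient Algorithms with Unequal Learning Rates: A Sharp Square-Variation Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A line search inside an incremental or parallel subgradient algorithm gives different learning rates to the parts of the objective function.
Hishinuma and Iiduka proved convergence for constrained nonsmooth convex problems when the differences between these rates are absolutely summable and their ratios tend to one.
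This paper shows that it suffices for the accumulated differences to have finite square variation.
The ratios are unrestricted, rates may vanish, and subgradients may grow linearly.
The conclusion is also stronger: the iterates themselves have finite square variation.
For this conclusion, our conditions on the learning rates are necessary as well as sufficient.
For convergence alone, a test problem in the plane shows that the square cannot be replaced with any essentially smaller convex gauge.
The exponent two is the endpoint at which Young's integration estimate fails.
We reach it through a packing estimate for dyadic intervals, which uses convexity and the finite dimension of the space.
\end{abstract}
\maketitle

\section{Introduction}
This paper asks how unequal the learning rates of a subgradient algorithm may be if its iterates are still to converge to a solution.
The task is to minimize a sum $f=f_1+\dots+f_K$ of nonsmooth convex functions over a closed convex subset of $\real^N$, as in the training of a support vector machine.
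The incremental subgradient algorithm \cite{ism} takes a projected step for each $f_i$ in turn.
The parallel subgradient algorithm \cite{psm} takes the $K$ steps from one point and averages the results.
In their original forms, both give the same learning rate to every $f_i$.
A line search, a skipped component, or an irregular visiting order destroys this equality, and the algorithm then works on a weighted objective whose weights keep changing.

Hishinuma and Iiduka \cite{HI} let the rate $\lambda_{n,i}$ of $f_i$ at iteration $n$ be any point of a \emph{step-range} $[\underline\lambda_n,\overline\lambda_n]\subset(0,\infty)$.
For nonnegative functions with bounded subgradients, their main theorem gives convergence of both algorithms to a solution if
\begin{align}\label{eq:HI}
\sum_n\overline\lambda_n=\infty,\quad
\sum_n\overline\lambda_n^2<\infty,\quad
\frac{\underline\lambda_n}{\overline\lambda_n}\to1,\quad
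\sum_n(\overline\lambda_n-\underline\lambda_n)<\infty.
\end{align}
However, the last condition leaves the line search only a finite amount of freedom over the whole run.
It charges for every deviation, even one that is repaid at the next iteration.

Other analyses restrict the rates in other ways.
The standard convergence theorems for incremental methods \cite{survey,kiwiel,ism} use a common rate within each cycle or sample the components at random, and Reference~\cite{ram} treats sampling by a Markov chain.
These results do not cover general rates chosen at run-time.
Reference~\cite{wangpoor} allows random, unequal rates in a smooth decentralized setting, but it too requires summable differences, between the expected rates.
Reference~\cite{nosu} permits uncoordinated rates by adding gradient tracking, and it assumes smoothness and strong convexity.
Averaging arguments for asynchronous schemes \cite{borkar} locate the limit set of a bounded run.
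However, they do not produce a single limit when there is a continuum of solutions.

We instead measure the \emph{imbalance}, that is, the total rate that each component has received so far minus the mean of these totals.
Condition~\eqref{eq:HI} forces the imbalance to trace a path of finite length.
We require only that it have finite square variation.
This improves the theorem of \cite{HI} in three respects.
First, the hypotheses are weaker.
The last two conditions in \eqref{eq:HI} are not needed, nor is the positivity of the rates or of the functions, and the subgradients may grow linearly.
Second, the conclusion is stronger: the iterates have finite square variation, which bounds the number of their fluctuations of any given size.
We do not know an earlier proof of this property even for $K=1$.
Finally, the result is sharp.
Our conditions on the rates are equivalent to the strengthened conclusion (Theorem~\ref{thm:main}), and no weaker condition on the convex-gauge variation of the imbalance guarantees even convergence (Theorem~\ref{thm:sharp}).

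The main difficulty is to bound an integral of the iterates against the imbalance.
Young's inequality \cite{young} bounds such an integral for paths of finite $p$- and $q$-variation with $1/p+1/q>1$, and it is false for $p=q=2$.
Accordingly, work on constrained dynamics with irregular inputs \cite{aida,castaing,falkowski} handles such integrals by assuming $p<2$ or by supplying iterated integrals as additional data.
We use the geometry of the problem instead.
Two points with low objective values determine a direction in which the accumulated descent force can vary only a little.
Since $\real^N$ has only $N$ independent directions, few time scales can contribute to the integral at once.

Several tools come from elsewhere.
The change of time and the refinement of Riemann sums are standard in the theory of $p$-variation \cite{friz,young}, and packing estimates for dyadic intervals are familiar from quantitative rectifiability \cite{jones}.
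Lemma~\ref{lem:sc} is a version, with errors, of the length estimate for self-contracted curves \cite{dddl,manselli}, and it follows the same mean-width argument.
Reference~\cite{beretta} uses a different rank argument to remove a logarithm from last-iterate bounds in fixed dimension.

Section~\ref{sec:prelim} fixes the notation and the problem.
Section~\ref{sec:method} recalls the two algorithms and their basic inequality.
Section~\ref{sec:analys} proves the main theorem and derives admissible learning rates and convergence rates from it.
Section~\ref{sec:test} establishes sharpness on a test problem, and Section~\ref{sec:conclu} summarizes the results and their limits.

\section{Mathematical Preliminaries}\label{sec:prelim}
We write $\ip{\cdot,\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, $\partial f$ for the subdifferential of a convex function $f$, and $P_C$ for the metric projection onto a nonempty closed convex set $C$, which is nonexpansive.
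Until the end of Section~\ref{sec:analys}, $c$ denotes a positive constant that depends only on $N$ and $K$ and may change from line to line.

The \emph{square variation} of a sequence or curve $u$ in a Euclidean space is
\begin{align*}
V(u):=\sup_{k,\ t_0<t_1<\dots<t_k}\ \sum_{j=1}^k\norm{u(t_j)-u(t_{j-1})}^2.
\end{align*}
Its square root is a seminorm.
A sequence with $V(u)<\infty$ is a Cauchy sequence.
The square variation of its tails tends to zero, because $V(\{u_n\}_{n\le m})+V(\{u_n\}_{n\ge m})\le V(u)$ and the first term tends to $V(u)$.
Piecewise affine interpolation of a sequence does not change $V$.
Indeed, the above sum is convex in $(t_0,\dots,t_k)$ while each $t_j$ stays between two fixed consecutive nodes, so it is largest when all the $t_j$ are nodes.

For an interval $I$, let $|I|$ be its length and $7I$ the concentric interval of length $7|I|$.
The \emph{dyadic grid} of $[s,s+\ell]$ consists of the intervals $[s+k2^{-j}\ell,s+(k+1)2^{-j}\ell]$ $(j,k\in\mathbb Z)$.
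For an integrable $g\ge0$ on $\real$, let $g^*(t)$ be the supremum of the averages of $g$ over intervals containing $t$.
The Hardy--Littlewood maximal inequality states that, for $a>0$, the set $\{g^*>a\}$ has measure at most $(2/a)\int g$.

\subsection{Main Problem}
Given convex functions $f_1,\dots,f_K:\real^N\to\real$ and a nonempty closed convex set $C\subset\real^N$, we wish to
\begin{align}\label{eq:main}
\text{minimize }f(x):=\sum_{i=1}^Kf_i(x)\quad\text{subject to }x\in C.
\end{align}
We impose two assumptions on the problem.
The first is weaker than the boundedness assumed in \cite{HI}.

\begin{assum}[Linear Growth of Subgradients]\label{assum:growth}
There is $L>0$ such that $\norm g\le L(1+\norm x)$ for all $i$, $x\in C$, and $g\in\partial f_i(x)$.
\end{assum}

\begin{assum}[Solvability]\label{assum:sol}
Problem~\eqref{eq:main} has a solution.
\end{assum}

We fix a solution $x^\star$ and put $F:=f-f(x^\star)$.
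We say that the subgradients are \emph{bounded by} $M>0$ if $\norm g\le M$ for all $i$, $x\in C$, and $g\in\partial f_i(x)$.
In that case, each $f_i$ is $M$-Lipschitz on $C$.

\section{The Algorithms and their Fundamental Properties}\label{sec:method}
\subsection{Incremental and Parallel Subgradient Algorithms}
Algorithms~\ref{alg:inc} and \ref{alg:par} are those of \cite{HI} with the step-range removed.
Our analysis concerns each run separately, so the rates and subgradients may be selected by any rule, including a line search.
Since zero rates are allowed, Algorithm~\ref{alg:inc} also covers every order of visiting the components.

\begin{algorithm}
\caption{Incremental Subgradient Algorithm}\label{alg:inc}
\begin{algorithmic}[1]
\State Choose $x_1\in C$.
\For{$n=1,2,\dots$}
\State $y_{n,0}:=x_n$.
\For{$i=1,\dots,K$}
\State Choose $g_{n,i}\in\partial f_i(y_{n,i-1})$ and $\lambda_{n,i}\ge0$.
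\State $y_{n,i}:=P_C(y_{n,i-1}-\lambda_{n,i}g_{n,i})$.
\EndFor
\State $x_{n+1}:=y_{n,K}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{Parallel Subgradient Algorithm}\label{alg:par}
\begin{algorithmic}[1]
\State Choose $x_1\in C$.
\For{$n=1,2,\dots$}
\ForAll{$i\in\{1,\dots,K\}$}
\State Choose $g_{n,i}\in\partial f_i(x_n)$ and $\lambda_{n,i}\ge0$.
\State $y_{n,i}:=P_C(x_n-\lambda_{n,i}g_{n,i})$.
\EndFor
\State $x_{n+1}:=\frac1K\sum_{i=1}^Ky_{n,i}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Put $\alpha:=1$ for Algorithm~\ref{alg:inc} and $\alpha:=1/K$ for Algorithm~\ref{alg:par}.
The \emph{mean rate} $\lambda_n$ and the \emph{imbalance} $W_n=(W_{n,1},\dots,W_{n,K})\in\real^K$ are
\begin{align*}
\lambda_n:=\frac1K\sum_{i=1}^K\lambda_{n,i},\qquad
W_{n,i}:=\sum_{k=1}^{n-1}(\lambda_{k,i}-\lambda_k).
\end{align*}

\subsection{The Basic Inequality}
The next lemma restates \cite[Lemmas~1 and 2]{HI} in terms of the mean rate.

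\begin{lem}[Fundamental Properties]\label{lem:basic}
Suppose that the subgradients are bounded by $M$.
In both algorithms, the points $y_{n,i}$ and $x_{n+1}$ lie within distance $KM\lambda_n$ of $x_n$, and, for all $z\in C$,
\begin{align*}
\norm{x_{n+1}-z}^2\le\norm{x_n-z}^2-2\alpha\sum_{i=1}^K\lambda_{n,i}(f_i(x_n)-f_i(z))+K^2M^2\lambda_n^2.
\end{align*}
\end{lem}
\begin{proof}
Let $w\in C$, $g\in\partial f_i(w)$, and $w':=P_C(w-\lambda_{n,i}g)$.
Nonexpansivity and the subgradient inequality give $\norm{w'-w}\le M\lambda_{n,i}$ and
\begin{align*}
\norm{w'-z}^2\le\norm{w-z}^2-2\lambda_{n,i}(f_i(w)-f_i(z))+M^2\lambda_{n,i}^2.
\end{align*}
The first bound proves the claim on distances.
For Algorithm~\ref{alg:par}, we average the second bound over $i$ and use the convexity of $\norm\cdot^2$.
For Algorithm~\ref{alg:inc}, we sum it over $i$ and use $f_i(y_{n,i-1})\ge f_i(x_n)-M^2\sum_{j<i}\lambda_{n,j}$.
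In both cases, the error terms add up to at most $M^2(\sum_i\lambda_{n,i})^2$.
\end{proof}

\section{Convergence Analysis}\label{sec:analys}
\subsection{Sequence Convergence Theorem}
We first prove three lemmas on curves in $\real^N$.
We then apply them to an interpolation of the iterates and deduce convergence under the following replacement for \eqref{eq:HI}.

\begin{assum}[Balanced Learning Rates]\label{assum:rates}
\begin{align*}
\sum_{n=1}^\infty\lambda_n=\infty,\qquad\sum_{n=1}^\infty\lambda_n^2<\infty,\qquad V(\{W_n\})<\infty.
\end{align*}
\end{assum}

\begin{lem}[Almost Self-Contracted Curves]\label{lem:sc}
Let $x:[a,b]\to\real^N$ be continuous, let $e>0$, and suppose that
\begin{align*}
\norm{x(s)-x(t)}\le\norm{x(r)-x(t)}+e\qquad(a\le r\le s\le t\le b).
\end{align*}
Let $[r_k,s_k]\subset[a,b]$ be finitely many intervals with disjoint interiors such that $d_k:=\norm{x(s_k)-x(r_k)}\ge6(N+1)e$.
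Then $\sum_kd_k\le c\norm{x(b)-x(a)}$.
\end{lem}
\begin{proof}
Put $\sigma:=(2N+2)^{-1/2}$, and fix a finite $\sigma/2$-net $\Theta$ of the unit sphere.
The function
\begin{align*}
\Phi(s):=\sum_{\nu\in\Theta}\min_{t\in[s,b]}\ip{\nu,x(t)}
\end{align*}
is nondecreasing.
Fix $k$, and let $p(t):=x(t)-x(r_k)$ for $t\in[s_k,b]$.
Since $d_k\le\norm{p(t)}+\norm{x(s_k)-x(t)}\le2\norm{p(t)}+e$, we have $\norm{p(t)}\ge d_k/3\ge e/\sigma^2$.
For $s_k\le t\le t'$, squaring $\norm{p(t)-p(t')}\le\norm{p(t')}+e$ gives $\ip{p(t),p(t')}\ge-e\norm{p(t')}$.
Hence, the unit vectors $p(t)/\norm{p(t)}$ have pairwise inner products at least $-\sigma^2$.

Let $w$ be the point of least norm in their convex hull.
By Carath\'eodory's theorem, $w$ is a convex combination of at most $N+1$ of them, so $\norm w^2\ge1/(N+1)-\sigma^2=\sigma^2$.
The minimality of $w$ gives $\ip{w,p(t)}\ge\norm w^2\norm{p(t)}$.
A point $\nu\in\Theta$ within $\sigma/2$ of $w/\norm w$ thus satisfies $\ip{\nu,p(t)}\ge\sigma d_k/6$ for all $t\in[s_k,b]$.
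It follows that $\Phi(s_k)-\Phi(r_k)\ge\sigma d_k/6$.

Put $\Delta:=\norm{x(b)-x(a)}$.
The whole curve lies within $\Delta+e$ of $x(b)$, so
\begin{align*}
\frac\sigma6\sum_kd_k\le\Phi(b)-\Phi(a)\le(\#\Theta)(\Delta+e).
\end{align*}
If there is at least one interval, then $12e\le d_1\le2(\Delta+e)$, which gives $e\le\Delta$.
\end{proof}

The next lemma limits the number of time scales that can be active at once.

\begin{lem}[Packing of Dyadic Intervals]\label{lem:pack}
Let $y:\real\to\real^N$ be Lipschitz with $\norm{y(t)-y(s)}\le2|t-s|^{1/2}$ for all $s,t$, and let $\eta\in(0,1]$.
Let $\mathcal F$ be a family of intervals of one dyadic grid, all contained in a bounded interval $H$.
Suppose that each $I\in\mathcal F$ has a vector $v_I\in\real^N$ and an increment $w_I=y(t)-y(s)$, with $s,t\in7I$, such that
\begin{align*}
\norm{v_I}\le2|I|^{1/2},\qquad
\int_I|\ip{v_I,\dot y}|\le12|I|,\qquad
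|\ip{v_I,w_I}|\ge\eta|I|.
\end{align*}
Then $\sum_{I\in\mathcal F}|I|\le c\log(2/\eta)|H|$.
\end{lem}
\begin{proof}
Let $g_I$ equal $|\ip{v_I,\dot y}|$ on $I$ and zero elsewhere.
Let $E_I$ be the set of points $t$ in the middle half of $I$ with $g_I^*(t)\le96$.
By the maximal inequality, $E_I$ has measure at least $|I|/4$.
Let $q\ge4$ be the least integer with
\begin{align}\label{eq:q}
(N+1)!\cdot11^N\cdot672\cdot2^{-q/2}<\eta^{N+1}.
\end{align}
Then $q\le c\log(2/\eta)$.
It suffices to show that no point belongs to more than $Nq$ of the sets $E_I$, since this gives $\sum_{I\in\mathcal F}|I|\le4Nq|H|$.

Suppose that a point $t$ does.
The corresponding intervals have distinct lengths, so we can select $I_0,\dots,I_N$ among them with $|I_{j+1}|\le2^{-q}|I_j|$.
The matrix
\begin{align*}
G_{jk}:=\frac{\ip{v_{I_j},w_{I_k}}}{|I_j|^{1/2}|I_k|^{1/2}}\qquad(0\le j,k\le N)
\end{align*}
has rank at most $N$, and so $\det G=0$.
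Its entries satisfy $|G_{jk}|\le4\sqrt7<11$ and $|G_{jj}|\ge\eta$.
If $j<k$, then $t\in7I_k\subset I_j$, because $t$ lies in the middle half of $I_j$ and $q\ge4$.
Therefore,
\begin{align*}
|\ip{v_{I_j},w_{I_k}}|\le\int_{7I_k}g_{I_j}\le672|I_k|,
\end{align*}
which gives $|G_{jk}|\le672\cdot2^{-q/2}$.
Every term of $\det G$ other than the diagonal product contains an entry with $j<k$.
By \eqref{eq:q}, these terms cannot cancel the diagonal product, contrary to $\det G=0$.
\end{proof}

We can now prove the estimate that takes the place of Young's inequality.
In its application, $x$ interpolates the iterates, $u$ is a linear image of the imbalance, $h$ is the objective value, and $\rho$ collects the discretization errors.

\begin{lem}[Perturbed Descent Curves]\label{lem:curve}
Let $x,u:[0,T_0]\to\real^N$ be Lipschitz, let $\rho:[0,T_0]\to\real$ be Lipschitz and nondecreasing, and let $h:[0,T_0]\to\real$ be continuous.
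Put $y:=x+u$, and suppose that, for almost every $t$,
\begin{align}\label{eq:descent}
\ip{\dot y(t),x(t)-x(s)}\le\dot\rho(t)\quad\text{for all $s$ with }h(s)\le h(t).
\end{align}
Let $D$ be the diameter of the image of $x$, and put
\begin{align*}
P:=V(u)+\rho(T_0)-\rho(0),\qquad A(s,t):=\int_s^t\ip{x(r)-x(s),\dot u(r)}\,dr.
\end{align*}
Then $V(x)\le c(D^2+P)$, and $|A(0,t)|\le D^2/16+cP$ for all $t\in[0,T_0]$.
\end{lem}
\begin{proof}
We use a parameter $\varepsilon\in(0,1)$ and an integer $q\ge1$, both of which will be fixed in terms of $N$.
The constants $c$ in this proof depend on neither of them.

\emph{Step 1: Change of time.}
By adding $\delta t$ to $\rho(t)$ and letting $\delta\downarrow0$ at the end, we may assume that $\dot\rho\ge\delta>0$.
For $s\le t$, put
\begin{align*}
\chi(s,t):=\norm{x(t)-x(s)}^2+|A(s,t)|+\frac{\norm{u(t)-u(s)}^2}{\varepsilon^2}+\frac{\rho(t)-\rho(s)}\varepsilon.
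\end{align*}
Let $\omega(t)$ be the supremum of $\sum_j\chi(t_{j-1},t_j)$ over all partitions of $[0,t]$.
Then $\omega(t)-\omega(s)\ge\chi(s,t)\ge\delta(t-s)$.
Moreover, $\chi(s,s)=0$, and $\chi(s,\cdot)$ is Lipschitz uniformly in $s$.
Cutting a partition of $[0,t]$ at an earlier time therefore shows that $\omega$ is finite and Lipschitz.
Thus, $\omega$ is a bi-Lipschitz map onto $[0,T]$, where $T:=\omega(T_0)$.

We use $\omega$ as the new time variable, which preserves both \eqref{eq:descent} and the assertion.
We also extend $x,u,\rho,h$ continuously to $\real$ by constants.
Then \eqref{eq:descent} holds on $\real$, and, for all $s\le t$,
\begin{align}\label{eq:holder}
\begin{aligned}
\norm{x(t)-x(s)}&\le(t-s)^{1/2},& |A(s,t)|&\le t-s,\\
\norm{u(t)-u(s)}&\le\varepsilon(t-s)^{1/2},& \rho(t)-\rho(s)&\le\varepsilon(t-s).
\end{aligned}
\end{align}
The definition of $T$ gives
\begin{align}\label{eq:T}
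V(x)\le T\le V(x)+\sup\sum_j|A(t_{j-1},t_j)|+\varepsilon^{-2}P,
\end{align}
where the supremum is over the partitions of $[0,T]$.

\emph{Step 2: A packing estimate.}
For $z\in\real^N$, put $\mu_z:=\dot\rho-\ip{\dot y,x-z}$.
Integration gives
\begin{align}\label{eq:mu}
\begin{split}
\int_s^t\mu_z={}&\tfrac12\norm{x(s)-z}^2-\tfrac12\norm{x(t)-z}^2+\rho(t)-\rho(s)\\
&-A(s,t)-\ip{x(s)-z,u(t)-u(s)}.
\end{split}
\end{align}
Fix any dyadic grid.
For each of its intervals $I$, let $t_I$ be the earliest minimizer of $h$ on $I$.
Call a grid interval $I'$ a \emph{lower neighbor} of $I$ if $|I'|=|I|$, $I'\subset7I$, and $h(t_{I'})\le h(t_I)$; the choice $I'=I$ is allowed.
For such an $I'$ and $z=x(t_{I'})$, condition \eqref{eq:descent} gives $\mu_z\ge0$ almost everywhere on $I$.
Also, $\norm{x-z}\le2|I|^{1/2}$ on $I$, so \eqref{eq:holder} and \eqref{eq:mu} give $\int_I\mu_z\le6|I|$.
Since $\mu_z-\mu_{z'}=\ip{\dot y,z-z'}$, the vector $v:=x(t_I)-x(t_{I'})$ satisfies
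\begin{align*}
\norm v\le2|I|^{1/2},\qquad\int_I|\ip{v,\dot y}|\le12|I|.
\end{align*}
Define
\begin{align*}
\beta_I:=\frac1{|I|}\max|\ip{x(t_I)-x(t_{I'}),y(t)-y(s)}|,
\end{align*}
where $I'$ runs over the lower neighbors of $I$ and $s,t$ run over $7I$.
Note that $\beta_I\le11$.
For a bounded interval $H$, Lemma~\ref{lem:pack} applies to the family $\{I\subset H:\beta_I>\eta\}$.
We integrate its conclusion over $\eta\in(0,\varepsilon)$ and over $\eta\in(0,1)$, and we use $\beta_I\le11\min\{\beta_I,1\}$.
The result is
\begin{align}\label{eq:beta}
\sum_{I\subset H}\min\{\beta_I,\varepsilon\}|I|\le c\sqrt\varepsilon\,|H|,\qquad
\sum_{I\subset H}\beta_I|I|\le c|H|.
\end{align}

\emph{Step 3: Improvement of the bound on $A$.}
We claim that
\begin{align}\label{eq:area}
|A(s,t)|\le c\sqrt\varepsilon\,(t-s)\qquad(s<t).
\end{align}
Use the dyadic grid of $[s,t]$.
For $j\ge0$, let $\pi_j$ be the partition consisting of $s$, the points $t_I$ of the $2^j$ grid intervals $I\subset[s,t]$ of length $2^{-j}(t-s)$, and $t$.
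The points are listed in order, with repetitions allowed.
Since $t_I=t_J$ for a half $J$ of $I$, the partition $\pi_{j+1}$ refines $\pi_j$, and it divides each interval of $\pi_j$ into at most three pieces.
The trapezoidal sums
\begin{align*}
S_j:=\sum_{[a,b]\in\pi_j}\ip{\tfrac12(x(a)+x(b))-x(s),u(b)-u(a)}
\end{align*}
converge to $A(s,t)$, and $|S_0|\le2\varepsilon(t-s)$.

Put $\ell:=2^{-j-1}(t-s)$, and consider one interval of $\pi_j$.
If $\Delta_k$ denotes the increment over its $k$th piece, its contribution to $S_{j+1}-S_j$ is
\begin{align}\label{eq:triangle}
\frac12\sum_{k<k'}\bigl(\ip{\Delta_kx,\Delta_{k'}u}-\ip{\Delta_{k'}x,\Delta_ku}\bigr).
\end{align}
Each piece has length at most $2\ell$, so the absolute value of \eqref{eq:triangle} is at most $6\varepsilon\ell$.

There is a second bound.
Expression \eqref{eq:triangle} vanishes if $u$ is replaced with $x$, so it is unchanged if $u$ is replaced with $y$.
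Suppose that the interval is neither the first nor the last one of $\pi_j$.
It then joins $t_I$ and $t_{I'}$ for adjacent grid intervals $I,I'$.
Each piece joins $t_J$ and $t_{J'}$, where $J,J'$ are adjacent among the four halves of $I$ and $I'$.
One of $J,J'$ is a lower neighbor of the other, and $I\cup I'\subset7J\cap7J'$.
Hence, the absolute value of \eqref{eq:triangle} is also at most $3\ell\max_J\beta_J$, where $J$ runs over the four halves.

Each half occurs for at most two intervals of $\pi_j$.
Using the smaller of the two bounds, we obtain
\begin{align*}
|S_{j+1}-S_j|\le12\varepsilon\ell+12\sum_{J\subset[s,t],\ |J|=\ell}\min\{\beta_J,\varepsilon\}|J|.
\end{align*}
Summation over $j$ and \eqref{eq:beta} prove \eqref{eq:area}.

\emph{Step 4: Almost self-contractedness.}
Let $r\le s\le t$, let $t'$ minimize $h$ on $[r,t]$, and put $z:=x(t')$.
Then $\mu_z\ge0$ almost everywhere on $[r,t]$.
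We apply \eqref{eq:mu} on $[r,s]$ and on $[t',t]$, and we estimate its last terms by \eqref{eq:holder} and \eqref{eq:area}.
This gives
\begin{align*}
\norm{x(s)-z}^2\le\norm{x(r)-z}^2+c\sqrt\varepsilon\,(t-r),\qquad
\norm{x(t)-z}^2\le c\sqrt\varepsilon\,(t-r).
\end{align*}
By the triangle inequality,
\begin{align}\label{eq:asc}
\norm{x(s)-x(t)}\le\norm{x(r)-x(t)}+c\varepsilon^{1/4}(t-r)^{1/2}.
\end{align}

\emph{Step 5: Improvement of the bound on $V(x)$.}
Fix a partition of $[0,T]$ into nondegenerate intervals $J$, and let $d_J$ be the norm of the increment of $x$ over $J$.
Call $J$ \emph{large} if $d_J^2\ge|J|/8$.
The other intervals contribute at most $T/8$ to $\sum_Jd_J^2$.

For an interval $I=[a,b]$ of the dyadic grid of $[0,T]$, let $\mathcal J_I$ be the set of large $J$ whose left endpoint lies in $[a,b)$ and which satisfy $2^{-q}|I|<|J|\le|I|$.
Each large $J$ belongs to exactly $q$ of these sets.
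Suppose that $\mathcal J_I\ne\emptyset$.
Let $I^-$ and $I^+$ be the translates of $I$ by $-|I|$ and $2|I|$, and put $v:=x(t_{I^+})-x(t_{I^-})$.
The interval $[t_{I^-},t_{I^+}]$ has length at most $4|I|$ and contains every $J\in\mathcal J_I$, and these $J$ satisfy $d_J^2\ge2^{-q-3}|I|$.
If $\varepsilon$ is small enough in terms of $N$ and $q$, then \eqref{eq:asc} lets us apply Lemma~\ref{lem:sc} on this interval with $e=c\varepsilon^{1/4}|I|^{1/2}$.
We obtain
\begin{align}\label{eq:window}
2^{-q-3}|I|\le\sum_{J\in\mathcal J_I}d_J^2\le\Bigl(\sum_{J\in\mathcal J_I}d_J\Bigr)^2\le c\norm v^2.
\end{align}
Since $\norm{u(t_{I^+})-u(t_{I^-})}\le2\varepsilon|I|^{1/2}$, a further restriction on $\varepsilon$, again in terms of $N$ and $q$, makes this increment at most $\norm v/2$.
One of $I^-,I^+$ is a lower neighbor of the other, and so
\begin{align}\label{eq:v}
\norm v^2\le2\ip{v,y(t_{I^+})-y(t_{I^-})}\le2(\beta_{I^-}+\beta_{I^+})|I|.
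\end{align}

We now sum \eqref{eq:window} over all $I$ with $\mathcal J_I\ne\emptyset$.
If $|I|\le T$, then $I^\pm\subset[-T,3T]$, and we use \eqref{eq:v} and \eqref{eq:beta}.
Otherwise, $I=[0,2^jT]$ with $1\le j<q$, and we use $\norm v\le D$.
It follows that
\begin{align*}
q\sum_{J\text{ large}}d_J^2\le cT+cqD^2.
\end{align*}
Fix $q\ge8c$.
Then $V(x)\le T/4+cD^2$ whenever $\varepsilon$ is small enough in terms of $N$.

\emph{Step 6: Conclusion.}
Inserting this bound and \eqref{eq:area} into \eqref{eq:T} gives
\begin{align*}
T\le T/4+cD^2+c\sqrt\varepsilon\,T+\varepsilon^{-2}P.
\end{align*}
For small $\varepsilon$, this implies that $T\le cD^2+2\varepsilon^{-2}P$.
We have $V(x)\le T$ and $|A(0,t)|\le c\sqrt\varepsilon\,T$.
Both assertions follow once $\varepsilon$ is fixed so small that the coefficient of $D^2$ in the latter bound is at most $1/16$.
\end{proof}

To return to the algorithms, we split each $f_i$ into an affine part and a remainder dominated by $F$.
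The affine parts produce the perturbation $u$.
The remainders are controlled by grouping the iterations into blocks whose total rate is about a small multiple of $F$.

\begin{lem}[Evaluation of a Finite Run]\label{lem:run}
Suppose that the subgradients are bounded by $M$.
For $m\in\nat$, put $R:=\norm{x_1-x^\star}$ and $B_m:=\sum_{n=1}^m\lambda_n^2+V(\{W_n\}_{n\le m+1})$.
Then every run of Algorithm~\ref{alg:inc} or \ref{alg:par} satisfies
\begin{align*}
V(\{x_n\}_{n\le m+1})+\sum_{n=1}^m\lambda_nF(x_n)\le c(R^2+M^2B_m).
\end{align*}
\end{lem}
\begin{proof}
Dividing the functions by $M$ and multiplying the rates by $M$, we may assume that $M=1$.
Then $F$ is $K$-Lipschitz on $C$.
After iteration $m$, we continue the run with the equal rates $\lambda_{n,i}:=\delta/n$, where $\delta>0$.
The continued run has $\sum_n\lambda_n=\infty$ and
\begin{align*}
B:=\sum_{n=1}^\infty\lambda_n^2+V(\{W_n\})\le B_m+2\delta^2.
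\end{align*}
As $\delta$ is arbitrary, it suffices to prove the estimate with $B$ in place of $B_m$.

The optimality condition at $x^\star$ \cite[Theorems~23.8 and 27.4]{rockafellar} provides $a_i\in\partial f_i(x^\star)$ with $\ip{\sum_ia_i,z-x^\star}\ge0$ for all $z\in C$.
The remainders $r_i(z):=f_i(z)-f_i(x^\star)-\ip{a_i,z-x^\star}$ are nonnegative, and their sum is at most $F(z)$ on $C$.
Thus,
\begin{align}\label{eq:rem}
0\le r_i(z)\le F(z)\qquad(z\in C).
\end{align}

\emph{Blocks.}
Let $\theta\in(0,1]$ be a parameter, and put $n_1:=1$.
Given $n_k$, put $F_k:=F(x_{n_k})$, and let $n_{k+1}$ be the least integer greater than $n_k$ for which
\begin{align*}
\tau_k:=\sum_{n=n_k}^{n_{k+1}-1}\lambda_n\ge\theta F_k.
\end{align*}
Minimality gives $\tau_k\le\theta F_k+\lambda_{n_{k+1}-1}$, and hence
\begin{align}\label{eq:tau}
\tau_k^2\le2\theta\tau_kF_k+\lambda_{n_{k+1}-1}^2.
\end{align}
Put $d_{k,i}:=W_{n_{k+1},i}-W_{n_k,i}$ and $d_k:=\sum_i|d_{k,i}|$.
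The total rate of $f_i$ in block $k$ is $\tau_k+d_{k,i}$, and $\sum_kd_k^2\le KB$.

Fix $l$ with $n_{l+1}>m$.
Let $x,u:[0,l]\to\real^N$ be the piecewise affine curves with nodes
\begin{align*}
x(k):=x_{n_{k+1}},\qquad u(k):=\alpha\sum_{i=1}^KW_{n_{k+1},i}\,a_i\qquad(k=0,\dots,l).
\end{align*}
The curve $x$ lies in $C$, $u(0)=0$, and $V(u)\le KB$.

\emph{The descent inequality.}
Let $t\in(k-1,k)$ and $z\in C$.
By Lemma~\ref{lem:basic}, the points $x_n$ $(n_k\le n\le n_{k+1})$ and $x(t)$ lie within $K\tau_k$ of one another.
We sum the inequality of that lemma over the block and replace each $f_i(x_n)$ with $f_i(x(t))$, at a total cost of at most $2K^2\tau_k^2$.
This gives
\begin{align*}
&\norm{x(k)-z}^2-\norm{x(k-1)-z}^2\\
&\qquad\le-2\alpha\sum_i(\tau_k+d_{k,i})\bigl(f_i(x(t))-f_i(z)\bigr)+3K^2\tau_k^2.
\end{align*}
The left side equals $2\ip{\dot x(t),x(k-\frac12)-z}$, which is at least $2\ip{\dot x(t),x(t)-z}-K^2\tau_k^2$.
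Separating the affine parts of the $f_i$, we get
\begin{align*}
\ip{\dot x(t)+\dot u(t),x(t)-z}\le{}&-\alpha\tau_k\bigl(F(x(t))-F(z)\bigr)\\
&-\alpha\sum_id_{k,i}\bigl(r_i(x(t))-r_i(z)\bigr)+2K^2\tau_k^2.
\end{align*}
If $F(z)\le F(x(t))$, then \eqref{eq:rem} yields
\begin{align*}
|r_i(x(t))-r_i(z)|\le F(x(t))\le F_k+K^2\tau_k\le2K^2\tau_k/\theta.
\end{align*}
For all such $z$, and with $\rho_k:=3K^2\tau_k^2+K^2d_k^2/\theta^2$, we therefore have
\begin{align}\label{eq:block}
\ip{\dot x(t)+\dot u(t),x(t)-z}\le-\alpha\tau_k\bigl(F(x(t))-F(z)\bigr)+\rho_k.
\end{align}
In particular, Lemma~\ref{lem:curve} applies with $h:=F\circ x$ and with $\dot\rho:=\rho_k$ on $(k-1,k)$.

\emph{Absorption of the errors.}
Put
\begin{align*}
Z:=\max_{t\in[0,l]}\norm{x(t)-x^\star},\qquad G:=\sum_{k=1}^l\tau_kF_k,\qquad E:=\sum_{k=1}^l\rho_k.
\end{align*}
Take $z=x^\star$ in \eqref{eq:block}, use $F(x(t))\ge F_k-K^2\tau_k$, and integrate over $[0,j]$ for an integer $0\le j\le l$.
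Lemma~\ref{lem:curve}, in which $D\le2Z$, gives
\begin{align*}
\tfrac12\norm{x(j)-x^\star}^2+\alpha\sum_{k=1}^j\tau_kF_k
&\le\tfrac12R^2+2E+|A(0,j)|+R\norm{u(j)}\\
&\le\tfrac14Z^2+c(R^2+B+E).
\end{align*}
We apply this first at a node where $Z$ is attained and then at $j=l$.
It follows that $Z^2+G\le c_0(R^2+B+E)$, where $c_0$ depends on $N$ and $K$ but not on $\theta$.
On the other hand, \eqref{eq:tau} gives
\begin{align*}
E\le6K^2\theta G+(3K^2+K^3/\theta^2)B.
\end{align*}
Fix $\theta:=\min\{1,1/(12K^2c_0)\}$.
The last two inequalities then imply that $Z^2+G+E\le c(R^2+B)$, and Lemma~\ref{lem:curve} gives $V(x)\le c(R^2+B)$.

It remains to include the iterates inside the blocks.
We have $\sum_{n\le m}\lambda_nF(x_n)\le G+K^2\sum_{k\le l}\tau_k^2\le G+E$.
Next, take any increasing sequence of indices not exceeding $m+1$.
The squared increments lying within block $k$ add up to at most $K^2\tau_k^2$.
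Every other increment is the sum of an increment between nodes of $x$ and of two end pieces, and each block contains at most two nontrivial end pieces in total.
Thus, $V(\{x_n\}_{n\le m+1})\le3V(x)+7K^2\sum_{k\le l}\tau_k^2\le c(R^2+B)$.
\end{proof}

We are ready for the main result.

\begin{thm}[Main Theorem]\label{thm:main}
The following statements hold for each of Algorithms~\ref{alg:inc} and \ref{alg:par}.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{assum:growth} and \ref{assum:sol}, every run whose learning rates satisfy Assumption~\ref{assum:rates} converges to a solution of Problem~\eqref{eq:main}.
Moreover,
\begin{align*}
V(\{x_n\})<\infty,\qquad\sum_{n=1}^\infty\lambda_n\bigl(f(x_n)-f(x^\star)\bigr)<\infty.
\end{align*}
\item[(ii)] Conversely, fix $N$, $K$, and nonnegative rates $\{\lambda_{n,i}\}$.
Suppose that, for every problem satisfying Assumptions~\ref{assum:growth} and \ref{assum:sol}, every run with these rates converges to a solution and has $V(\{x_n\})<\infty$.
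Then the rates satisfy Assumption~\ref{assum:rates}.
\end{enumerate}
\end{thm}
\begin{proof}
(i) After enlarging $L$, we have $\norm g\le L(1+\norm{x-x^\star})$ for $x\in C$ and $g\in\partial f_i(x)$.
Discarding finitely many iterations does not affect the assertions, and it only shifts the remaining imbalances by a constant vector.
We may therefore assume that $B:=\sum_n\lambda_n^2+V(\{W_n\})$ is as small as we please.
Let $R:=\norm{x_1-x^\star}$ for the resulting run.

Fix $m$, and let $Z$ be the largest distance from $x^\star$ to the points $x_n$ $(n\le m+1)$ and $y_{n,i}$ $(n\le m)$.
Put $C':=\{z\in C:\norm{z-x^\star}\le Z\}$.
If $P_C(w)\in C'$, then $P_{C'}(w)=P_C(w)$.
Hence, the first $m$ iterations also form a run for the problem with constraint set $C'$.
That problem has the solution $x^\star$, and its subgradients are bounded by $M:=L(1+Z)$.
Lemmas~\ref{lem:basic} and \ref{lem:run} give
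\begin{align*}
Z\le R+V(\{x_n\}_{n\le m+1})^{1/2}+KM\sqrt B\le c_1\bigl(R+L(1+Z)\sqrt B\bigr),
\end{align*}
where $c_1$ depends only on $N$ and $K$.
If $c_1L\sqrt B\le1/2$, then $Z\le2c_1R+1$ for every $m$.
The bound of Lemma~\ref{lem:run} is thus uniform in $m$, and so $V(\{x_n\})$ and $\sum_n\lambda_nF(x_n)$ are finite.
The first fact shows that $\{x_n\}$ converges to a point $x_\infty\in C$.
The second, together with $\sum_n\lambda_n=\infty$ and the continuity of $F$, shows that $F(x_\infty)=0$.

(ii) Take $C:=\real^N$, a unit vector $\nu$, and an index $i$.
First, let $f_i(x):=|\ip{\nu,x}|$, let the other components be zero, and always select one of $\pm\nu$ as the subgradient of $f_i$.
Then $\norm{x_{n+1}-x_n}=\alpha\lambda_{n,i}$.
Finite square variation forces $\sum_n\lambda_{n,i}^2<\infty$, and convergence to a solution from every initial point forces $\sum_n\lambda_{n,i}=\infty$.
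Second, let $f_i(x):=(1-1/K)\ip{\nu,x}$ and $f_j(x):=-\ip{\nu,x}/K$ for $j\ne i$.
Then $f=0$ and $x_n=x_1-\alpha W_{n,i}\,\nu$, so $\{W_{n,i}\}_n$ has finite square variation.
Since $i$ is arbitrary, Assumption~\ref{assum:rates} follows.
\end{proof}

\subsection{Admissible Learning Rates}
Theorem~\ref{thm:main} contains the main theorem of \cite{HI}.
Indeed, if $\lambda_{n,i}\in[\underline\lambda_n,\overline\lambda_n]$, then both $|\lambda_{n,i}-\lambda_n|$ and $\overline\lambda_n-\lambda_n$ lie between $0$ and $\overline\lambda_n-\underline\lambda_n$.
Under \eqref{eq:HI}, the sequence $\{W_n\}$ thus has finite length, and Assumption~\ref{assum:rates} holds.
The ratio condition in \eqref{eq:HI} plays no role here.

The next two propositions give rates whose differences need not be summable.
The first borrows the principle of fair queueing \cite{fair}: always serve the component that has received the least so far.

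\begin{prop}[Least-Served Order]
In Algorithm~\ref{alg:inc}, let $i_n$ minimize $\Lambda_{n,i}:=\sum_{k<n}\lambda_{k,i}$ over $i$.
Give $f_{i_n}$ any rate $\gamma_n\ge0$, and give the other components the rate zero.
If $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$, then Assumption~\ref{assum:rates} holds.
\end{prop}
\begin{proof}
Here, $\lambda_n=\gamma_n/K$.
Put $e_{n,i}:=\Lambda_{n,i}-\min_j\Lambda_{n,j}\ge0$.
Then $e_{n+1,i}\le e_{n,i}$ for $i\ne i_n$, and $e_{n+1,i_n}\le\gamma_n$.
The nonnegative sequence $\{e_{n,i}^2\}_n$ starts at zero, and its increases add up to at most $\sum_n\gamma_n^2$, so it has finite length.
Since $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$, the sequence $\{e_{n,i}\}_n$ has finite square variation.
The same is then true of $W_{n,i}=e_{n,i}-\frac1K\sum_je_{n,j}$.
\end{proof}

With this order, a line search may choose $\gamma_n$ anywhere in a range such as $[1/n,1/n^{2/3}]$, whose endpoints have a ratio tending to zero.

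\begin{prop}[Uncorrelated Random Rates]
Let $\gamma_n>0$ satisfy $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2\log^2(n+1)<\infty$.
Let $\lambda_{n,i}:=\gamma_n\zeta_{n,i}$, where the random variables $\zeta_{n,i}\ge0$ have mean one and uniformly bounded variances, and $\{\zeta_{n,i}\}_n$ is pairwise uncorrelated for each $i$.
Then Assumption~\ref{assum:rates} holds almost surely.
\end{prop}
\begin{proof}
The variational Rademacher--Menshov theorem \cite[Theorem~3]{lewko} states that the partial sums of orthogonal random variables $X_n$ have expected square variation at most an absolute constant times $\sum_n\mathbb E[X_n^2]\log^2(n+1)$.
Hence, $S_{n,i}:=\sum_{k<n}\gamma_k(\zeta_{k,i}-1)$ almost surely has finite square variation for each $i$, and so does $W_{n,i}=S_{n,i}-\frac1K\sum_jS_{n,j}$.
The sequences $\{S_{n,i}\}_n$ are then bounded, which gives $\sum_n\lambda_n=\infty$.
Finally, $\sum_n\lambda_n^2$ has finite expectation.
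\end{proof}

The exceptional event depends only on the rates.
Outside it, convergence holds simultaneously for all problems satisfying Assumptions~\ref{assum:growth} and \ref{assum:sol} and for all choices of subgradients.

\subsection{Convergence Rates}
Lemma~\ref{lem:run} also gives quantitative statements.

\begin{prop}[Convergence Rates of Algorithms~\ref{alg:inc} and \ref{alg:par}]\label{prop:rate}
In the setting of Lemma~\ref{lem:run}, suppose that $\sum_{n\le m}\lambda_n>0$, and let $\bar x_m:=\sum_{n\le m}\lambda_nx_n/\sum_{n\le m}\lambda_n$.
Then
\begin{align*}
f(\bar x_m)-f(x^\star)\le\frac{c(R^2+M^2B_m)}{\sum_{n\le m}\lambda_n}.
\end{align*}
Moreover, for $\delta>0$, any family of nonoverlapping index intervals $[p,q]\subset[1,m+1]$ with $\norm{x_q-x_p}\ge\delta$ has at most $c(R^2+M^2B_m)/\delta^2$ members.
\end{prop}
\begin{proof}
The first claim follows from Lemma~\ref{lem:run} and the convexity of $f$.
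The second follows from the same lemma and the definition of $V$.
\end{proof}

For example, let $R>0$, and let Algorithm~\ref{alg:inc} use one component per iteration with the constant rate $\gamma=R/(M\sqrt m)$.
Suppose that, in every window of $\ell$ consecutive iterations, the number of visits to each component differs from $\ell/K$ by at most $\Delta\sqrt\ell$.
Then $B_m\le(1+K\Delta^2)\gamma^2m$, and Proposition~\ref{prop:rate} gives
\begin{align*}
f(\bar x_m)-f(x^\star)\le c(1+\Delta^2)\frac{MR}{\sqrt m}.
\end{align*}
Thus, for fixed $N$ and $K$, even an adversarial order with square-root discrepancy retains the classical rate, with no logarithmic factor.

\section{Sharpness on a Test Problem}\label{sec:test}
Theorem~\ref{thm:main}(ii) concerns convergence with finite square variation.
We now show that the square is also critical when only convergence is required.
A single problem suffices, and it satisfies all the assumptions that \cite{HI} places on the problem.

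\begin{prob}[Test Problem]\label{prob:test}
Let $K=2$ and $C=\real^2$, and write $x=(s,r)$.
Starting from $x_1=(1,0)$, minimize the sum of
\begin{align*}
f_1(x):=\norm x-s+|r+1|,\qquad f_2(x):=\norm x-s+|r-1|.
\end{align*}
\end{prob}

Both functions are nonnegative, convex, and Lipschitz.
The solution set is the ray $\{(s,0):s\ge0\}$.

Fix any positive mean rates with $\sum_n\lambda_n=\infty$ and $\sum_n\lambda_n^2<\infty$.
Divide $\nat$ into consecutive blocks $Q_1,Q_2,\dots$, each as short as possible subject to $\sigma_j:=\sum_{n\in Q_j}\lambda_n\ge1$.
Given $\delta_k\in(0,1/2]$ with $\delta_k\to0$, define
\begin{align}\label{eq:tent}
\begin{gathered}
\lambda_{n,1}:=(1+\xi_n)\lambda_n,\qquad\lambda_{n,2}:=(1-\xi_n)\lambda_n,\\
\xi_n:=\begin{cases}\delta_k/\sigma_{2k-1}&(n\in Q_{2k-1}),\\-\delta_k/\sigma_{2k}&(n\in Q_{2k}).\end{cases}
\end{gathered}
\end{align}
Then $W_{n,1}=-W_{n,2}$ rises from $0$ to $\delta_k$ over $Q_{2k-1}$ and returns to $0$ over $Q_{2k}$.
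The step-ranges with endpoints $(1\pm|\xi_n|)\lambda_n$ satisfy the first three conditions in \eqref{eq:HI}.

\begin{prop}[Exact Threshold on the Test Problem]\label{prop:test}
Apply Algorithm~\ref{alg:inc} or \ref{alg:par} with the rates \eqref{eq:tent} to Problem~\ref{prob:test}.
If $\sum_k\delta_k^2<\infty$, then $\{x_n\}$ converges to a solution.
If $\sum_k\delta_k^2=\infty$, then $\norm{x_n}\to\infty$.
\end{prop}
\begin{proof}
The inequality $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$ gives $V(\{W_n\})\le4\sum_k\delta_k^2$.
The first claim thus follows from Theorem~\ref{thm:main}.

For the second claim, write $x_n=(s_n,r_n)$.
At a point with $s\ge1$, every subgradient of $f_1$ or $f_2$ has first coordinate $s/\norm x-1\le0$.
Hence, the first coordinate never decreases.
Since $\lambda_{n,1}\ge\lambda_n/2$,
\begin{align*}
s_{n+1}-s_n\ge\frac{\alpha\lambda_n}2\left(1-\frac{s_n}{\sqrt{s_n^2+r_n^2}}\right).
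\end{align*}
It suffices to assume that $\{s_n\}$ is bounded and to deduce that $\sum_k\delta_k^2<\infty$.

Put $\hat r_n:=\min\{|r_n|,1\}$.
The last inequality gives $\sum_n\lambda_n\hat r_n^2<\infty$.
Since $|r_{n+1}-r_n|\le4\lambda_n$, we have $|\hat r_{n+1}^3-\hat r_n^3|\le12\lambda_n(\hat r_n+4\lambda_n)^2$, which is summable.
Thus, $\{\hat r_n\}$ converges, and its limit is zero because $\sum_n\lambda_n=\infty$.
For large $n$, all subgradients are therefore evaluated at points with $|r|<1$.
Their second coordinates are $r/\norm x+1$ for $f_1$ and $r/\norm x-1$ for $f_2$, so
\begin{align}\label{eq:r}
r_{n+1}-r_n=-2\alpha\xi_n\lambda_n+O(\lambda_n|r_n|+\lambda_n^2).
\end{align}

Put $E_k:=\sum_{n\in Q_{2k-1}}\lambda_nr_n^2$ and $E_k':=\sum_{n\in Q_{2k-1}}\lambda_n^2$.
Both sequences are summable.
For large $k$, we have $\lambda_n\le1/12$ on $Q_{2k-1}$.
Then $\sigma_{2k-1}\le2$, and $Q_{2k-1}$ splits into three consecutive parts, each of total mean rate at least $1/4$.
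Choose $p$ in the first part and $q$ in the third with $r_p^2,r_q^2\le4E_k$.
We sum \eqref{eq:r} over $p\le n<q$, and we use $\xi_n\ge\delta_k/2$ and the Cauchy--Schwarz inequality.
This gives $\alpha\delta_k/4=O(\sqrt{E_k}+E_k')$, and hence $\sum_k\delta_k^2<\infty$.
\end{proof}

A \emph{gauge} is a convex function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$.
Let $V_\psi$ be defined in the same way as $V$, with $\psi(\norm\cdot)$ in place of $\norm\cdot^2$.
The last condition in \eqref{eq:HI} makes $V_\psi(\{W_n\})$ finite for $\psi(t)=t$.

\begin{thm}[Optimality of the Square]\label{thm:sharp}
Let $\psi$ be a gauge, and consider either algorithm.
The conditions $\sum_n\lambda_n=\infty$, $\sum_n\lambda_n^2<\infty$, and $V_\psi(\{W_n\})<\infty$ guarantee convergence for all problems satisfying Assumptions~\ref{assum:growth} and \ref{assum:sol} if and only if
\begin{align*}
\liminf_{t\downarrow0}\frac{\psi(t)}{t^2}>0.
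\end{align*}
In particular, for $p\ge1$, finite $p$-variation of the imbalance suffices exactly when $p\le2$.
\end{thm}
\begin{proof}
Suppose that the limit inferior is positive.
Then $\psi(t)\to\infty$ as $t\to\infty$, and $t^2/\psi(t)$ is bounded on every interval $(0,b]$.
If $V_\psi(\{W_n\})<\infty$, the first fact shows that $\{W_n\}$ is bounded, and the second then gives $V(\{W_n\})<\infty$.
Hence, Theorem~\ref{thm:main} applies.

Otherwise, put $\varphi(t):=\psi(\sqrt2\,t)$, and choose $t_j\in(0,2^{-j}]$ with $\varphi(t_j)\le2^{-j}t_j^2$ for $j\in\nat$.
Let $\{\delta_k\}$ list each $t_j$ exactly $\lceil t_j^{-2}\rceil$ times.
Then $\sum_k\delta_k^2=\infty$ and $\sum_k\varphi(\delta_k)<\infty$.
Convexity gives $\varphi(|a-b|)\le|\varphi(a)-\varphi(b)|$ for $a,b\ge0$, so the rates \eqref{eq:tent} satisfy $V_\psi(\{W_n\})\le2\sum_k\varphi(\delta_k)<\infty$.
By Proposition~\ref{prop:test}, the iterates diverge.
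\end{proof}

\section{Conclusions}\label{sec:conclu}
We proved that the incremental and parallel subgradient algorithms, with nonsummable and square-summable mean rates, converge whenever the imbalance of their learning rates has finite square variation.
These conditions characterize the rates for which every run converges to a solution with finite square variation, and the square is the critical gauge for convergence alone.
They admit wide step-ranges under the least-served order and uncorrelated random rates.

Two limitations remain.
The constant in Lemma~\ref{lem:run} grows rapidly with $N$, so the estimates describe orders of magnitude in fixed dimension, and the proof does not extend to Hilbert spaces.
Also, Theorem~\ref{thm:sharp} is a statement about classes of rates; we do not claim that every individual choice of rates violating Assumption~\ref{assum:rates} has a divergent run.

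\end{document}
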